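\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\mst}{\mathsf{mst}}
\newcommand{\smt}{\mathsf{smt}}
\newcommand{\ex}{\mathsf{ex}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}

\title{Improved Approximation and Hardness of Polychromatic TSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Polychromatic Traveling Salesman Problem} (PCTSP), the vertices of a weighted graph come in $k$ color classes of equal size, and we seek a shortest tour along which some ordering of the colors repeats periodically. Schibler, Suri and Xue approximated metric PCTSP within $3-2\cdot10^{-36}$ and showed that it is APX-hard in the plane. We give a deterministic polynomial-time $(3-10^{-7})$-approximation for metric PCTSP with any number of colors. It does not use any better-than-$3/2$ algorithm for TSP. For metric instances with a prescribed order of the colors, we obtain the ratio $5/2-1/k$. We also show that PCTSP with an unbounded number of colors is APX-hard already for points on a line.
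\end{abstract}

\section{Introduction}

The algorithm of Christofides and Serdyukov~\cite{chr,ser} approximates the metric Traveling Salesman Problem (TSP) within $3/2$. Karlin, Klein and Oveis Gharan~\cite{kko} lowered this ratio by $10^{-36}$, and Gurvits, Klein and Leake~\cite{gkl} raised the saving to $10^{-34}$; see~\cite{li} for pointers to further work on this constant. Many constrained routing problems are approximated by adding up several TSP tours. To do better, one has to make these tours share some of their work.

We study this question for \emph{polychromatic TSP} (PCTSP), introduced by Schibler, Suri and Xue~\cite{ssx}. The input is a complete graph $G$ on $n$ vertices with metric weights $w$, and a partition of the vertices into \emph{color classes} $V_1,\dots,V_k$ of equal size. For a cyclic order $\sigma$ of $[k]$, a \emph{$\sigma$-tour} is a Hamiltonian cycle whose sequence of colors is $\sigma$ repeated $n/k$ times. The goal is to choose both $\sigma$ and a $\sigma$-tour so as to minimize the weight.

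The algorithm of~\cite{ssx} solves two TSP instances. The first is on the colors, with minimum matching weights as distances. It yields an order $\sigma$ and a cover of $G$ by cycles that follow $\sigma$. The second is inside $V_1$ and merges these cycles. An $\alpha$-approximation for TSP thus gives the ratio $2\alpha$, or $1+\alpha$ if $\sigma$ is prescribed. The same paper proves APX-hardness for points in $\mathbb{R}^2$. We know of no published improvement of these bounds other than through $\alpha$.

The case $k=2$ is Bipartite TSP, where Chalasani, Motwani and Rao~\cite{cmr} improved the ratio $5/2$ of Anily and Hassin~\cite{ah} to $2$. Another close relative is Ordered TSP, where given vertices must appear in a given order. Its recent algorithms~\cite{amn,bfms,ar} use a linear program to find connections between consecutive given vertices that also provide part of a spanning tree. We borrow this idea and, like Alimi and Ruderer~\cite{ar}, measure the saving on the components formed by Kruskal's algorithm. PCTSP adds two difficulties: consecutive colors are joined by a perfect matching rather than a path, and their order is unknown.

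\subsection{Main results}

Our main result holds for any number of colors.

\begin{theorem}\label{thm:main}
Metric PCTSP has a deterministic polynomial-time $(3-10^{-7})$-approximation algorithm.
\end{theorem}

To reach this ratio, the reduction of~\cite{ssx} would need $\alpha\le 3/2-5\cdot10^{-8}$. Our analysis pays the full $1/2$ for each of the two parity corrections. In the main case, the saving comes from making the matchings pay for part of the tour inside $V_1$. For few colors, a short argument saves much more.

\begin{theorem}\label{thm:fixed}
For a metric instance with $k\ge2$ colors and a given order $\sigma$, a shortest $\sigma$-tour can be approximated within $5/2-1/k$ in deterministic polynomial time. The same ratio holds for metric PCTSP when $k=O(\log n/\log\log n)$.
\end{theorem}

Finally, we extend the hardness result of~\cite{ssx} to dimension one.

\begin{theorem}\label{thm:line}
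When $k$ is part of the input, Euclidean PCTSP in $\mathbb{R}^1$ is APX-hard.
\end{theorem}

\paragraph{Organization.}
Section~\ref{sec:pre} fixes notation and states the tools we use. Section~\ref{sec:approx} proves Theorems~\ref{thm:fixed} and~\ref{thm:main}, and Section~\ref{sec:line} proves Theorem~\ref{thm:line}.

\section{Preliminaries}\label{sec:pre}

Let $V$ be the vertex set, let $k\ge2$, and let the weights be rational. For $A\subseteq V$, put $w(u,A)=\min_{a\in A}w(u,a)$ and $B(A,r)=\{u\in V:w(u,A)\le r\}$. We write $\mst(A)$ and $\smt(A)$ for the minimum weight of a spanning tree on $A$ and of a Steiner tree for $A$ in $G$.

For the analysis, fix an oriented optimal tour $\pi^*$ and scale so that $w(\pi^*)=1$. An edge \emph{crosses} a set $N$ if exactly one of its ends is in $N$. For $\emptyset\ne N\subsetneq V$, let $\ex(N)\ge0$ be the number of edges of $\pi^*$ that cross $N$, minus $2$. We call $N$ an \emph{arc} if $\ex(N)=0$. The vertices of $V_1$ are \emph{homes}. They cut $\pi^*$ into paths of $k$ edges, called \emph{windows}.

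A \emph{join} for an edge set $T$ of a multigraph is an edge set with the same odd-degree vertices as $T$. Linear and affine functions of edge sets are also evaluated on fractional vectors.

\begin{fact}[\cite{ej,wol}]\label{f:join}
For nonnegative costs $c$, a cheapest join for $T$ can be found in polynomial time. It costs at most $c(y)/2$ for every $y\ge0$ that gives every cut value at least $2$.
\end{fact}

\begin{fact}[Pipage rounding~\cite{as,ccpv}]\label{f:pipage}
Let $f(T)=g(T)+\sum_j a_j\one[T\cap A_j\neq\emptyset]$, where $g$ is affine, $a_j\ge0$, and the $A_j$ are edge sets. Given $y$ in the spanning tree polytope, one can find in deterministic polynomial time a spanning tree $T$ with
\[f(T)\ \ge\ \bar f(y):=g(y)+\sum_j a_j\bigl(1-e^{-y(A_j)}\bigr).\]
\end{fact}

Indeed, $f$ is submodular, and its multilinear extension is explicit and at least $\bar f$. We call such an $f$ a \emph{coverage function}.

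\begin{fact}[\cite{rz,bd}]\label{f:steiner}
For fixed $\epsilon>0$, one can find in deterministic polynomial time a Steiner tree for $A$ of weight at most $x(1+\ln(\mst(A)/x))$, for some $x\le\min\{\mst(A),(1+\epsilon)\smt(A)\}$.
\end{fact}

Here $x$ is the optimum over Steiner trees whose full components have bounded size. Robins and Zelikovsky prove the bound $x+x'\ln(1+(\mst(A)-x)/x')$ with a loss $x'\le x$, which implies the one stated.

\section{Improved approximation for metric PCTSP}\label{sec:approx}

We first describe how to turn a family of matchings into a tour, which already gives Theorem~\ref{thm:fixed}. For Theorem~\ref{thm:main}, we may assume that $\mst(V_1)$ is close to $1$. Then $\pi^*$ enters the neighborhood of a typical Kruskal component of $V_1$ only once. We express this in a linear program, and round it so that the matchings connect many of these components to the outside. The program depends on whether most neighborhoods contain equally many vertices of each color.

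\subsection{From matchings to a tour}

A \emph{link} is a perfect matching between two color classes. We also view it as an edge between the two colors. A \emph{plan} is a multiset $F$ of links that forms a connected multigraph on $[k]$ with even degrees.

Fix an Euler tour $i_0=1,i_1,\dots,i_L=1$ of $F$. Place a \emph{token} on each home $s$ and move all tokens along the successive links. Let $p_s(\tau)\in V_{i_\tau}$ be the position of token $s$ at time $\tau$. For distinct homes $s,s'$, put $\kappa(s,s')=0$ if $p_s(L)=s'$ or $p_{s'}(L)=s$. Otherwise put
\[\kappa(s,s')=\min\Bigl\{w(s,s'),\ \min_{|\tau-\tau'|\le1}2\,w\bigl(p_s(\tau),p_{s'}(\tau')\bigr)\Bigr\}.\]

\begin{lemma}\label{l:tour}
Given a plan $F$, we can compute a polychromatic tour of weight at most $w(F)+\mst_\kappa(V_1)+1/2$. Given also a Steiner tree $Q$ for $V_1$, we can compute one of weight at most $w(F)+w(Q)+1/2$.
\end{lemma}

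\begin{proof}
Take $L$ copies of $V$, called layers. Place the $\tau$-th link in layer $\tau$, directed from $V_{i_{\tau-1}}$ to $V_{i_\tau}$. For each $v\in V_{i_\tau}$, add a \emph{visit edge} of weight zero from $v$ in layer $\tau$ to $v$ in the cyclically next layer. All in-degrees equal the out-degrees, and this stays true if we add closed walks inside layers. Suppose these walks put all visit edges in one component. An Euler tour of that component passes through the layers in cyclic order. Keeping the visits of one time $\tau$ per color and shortcutting gives a polychromatic tour.

To obtain the second bound, add $Q$ and a cheapest join for $Q$ to layer $1$. By Fact~\ref{f:join} applied to $\pi^*$, the join weighs at most $1/2$. For the first bound, take a minimum spanning tree under $\kappa$. A tree edge with $p_s(L)=s'$ joins tokens that are already connected. An edge of value $2w(p_s(\tau),p_{s'}(\tau'))$ is realized by a doubled edge in a layer where both positions occur. The remaining edges form a forest in $G$, which we treat like $Q$.
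\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
In this proof, let $\pi^*$ be an optimal $\sigma$-tour. Take a cheapest link between each two consecutive colors, and discard the heaviest one, say between $V_1$ and $V_2$. The others weigh at most $1-1/k$ in total.

Following~\cite{cmr}, fix $v\in V_1$ and use matroid intersection to find a cheapest spanning tree $Q$ of the complete bipartite graph on $V_1,V_2$ in which $v$ has degree $1$ and all other homes have degree $2$. Shortcutting $\pi^*$ and deleting an edge at $v$ gives such a tree, so $w(Q)\le1$. If we root $Q$ at $v$, every home has exactly one child. The edges to these children form a link $M$, which replaces the discarded link. In its layer, add $Q\setminus M$ and a cheapest join for $Q\setminus M$. This layer now contains $Q$, so the construction of Lemma~\ref{l:tour} gives a $\sigma$-tour of weight at most $(1-1/k)+1+1/2$. For the last claim, try all orders.
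\end{proof}

\subsection{Clusters and their cores}

From now on, $\delta=10^{-7}$ and $\eta=5\cdot10^{-4}$. Let $F_0$ be the plan formed by a minimum spanning tree of the cheapest links and a cheapest join for it. Comparison with the $k$ links of $\pi^*$ gives $w(F_0)\le3/2-1/k$. We may assume that
\begin{equation}\label{e:tight}
k>1/\delta,\qquad \mst(V_1)>1-\delta,\qquad \smt(V_1)>1-\eta .
\end{equation}
Indeed, $\mst(V_1)\le1$, so if one of the first two conditions fails, then $F_0$ and a minimum spanning tree of $V_1$ give a tour of weight at most $3-\delta$. If the third fails, use Fact~\ref{f:steiner} with $\epsilon=10^{-5}$. Then $x\le1-4.9\cdot10^{-4}$, and the tree weighs at most $x-x\ln x\le1-(1-x)^2/2<1-\delta$.

For $S\subseteq V$, the \emph{$\theta$-components} of $S$ are the components formed by the edges inside $S$ of weight at most $\theta$. If there are $c(\theta)$ of them, then $\mst(S)=\int_0^\infty(c(\theta)-1)\,d\theta$. A \emph{cluster} of $S$ is a set $X\ne S$ that is a $\theta$-component for some $\theta\ge0$. These values of $\theta$ form an interval $[b_X,t_X)$, where $t_X$ is the distance from $X$ to $S\setminus X$. The \emph{lifetime} of $X$ is $\ell_X=t_X-b_X$, and $\ell(\cdot)$ denotes the total lifetime of a family. With $t_{\max}=\max_Xt_X$, we have $\sum_X\ell_X=\mst(S)+t_{\max}$. The next lemma is the usual moat packing argument; see, e.g.,~\cite{gw}.

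\begin{lemma}\label{l:moat}
Summing over the clusters of $S$,
\[t_{\max}+\sum_X\int_{b_X/2}^{t_X/2}\ex(B(X,r))\,dr\ \le\ 1-\mst(S).\]
\end{lemma}

\begin{proof}
For fixed $r$, the sets in the sum are $r$-neighborhoods of distinct $2r$-components, so they are disjoint. Fix an edge $uv$ and let $r_0=(w(u,S)+w(u,v)+w(v,S))/2$. One of these sets can contain $u$ without $v$ only if $w(u,S)\le r<r_0$, and symmetrically for $v$. So the sets crossed by $uv$ have total measure at most $w(u,v)$. Sum over the edges of $\pi^*$ and subtract $\sum_X\ell_X$.
\end{proof}

Let $\cX$ be the family of clusters of $V_1$ with $\ell_X\ge t_X/4$. Each cluster with $b_X>0$ has its own minimum spanning tree edge of weight $b_X$, and clusters outside $\cX$ have $\ell_X<b_X/3$. Together with Lemma~\ref{l:moat}, this gives
\begin{equation}\label{e:life}
0.666\le\tfrac23\mst(V_1)\le\ell(\cX)\le1 .
\end{equation}
If $Y\subsetneq X$ are in $\cX$, then $t_Y\le b_X\le\frac34t_X$. Hence members of $\cX$ whose $t$-values differ by a factor below $4/3$ are disjoint.

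For a parameter $\xi\in[0,0.001]$ and $X\in\cX$, define
\[r_X=(0.49+\xi)t_X,\qquad \theta_X=(1+\xi)t_X,\qquad C_X=B(X,r_X).\]
We call $C_X$ the \emph{core} of $X$. We have $C_X\cap V_1=X$. Nested clusters have nested cores, and disjoint clusters have disjoint cores.

Deleting the windows longer than $\theta$ splits the cyclic sequence of homes into \emph{$\theta$-runs}. Every $\theta$-component of $V_1$ is a union of $\theta$-runs. A \emph{border window} of $X$ is a window with exactly one end in $X$. Call $X$ \emph{tidy} if, for every border window longer than $\theta_X$, the $\theta_X$-run containing its end in $X$ is a whole $\theta_X$-component.

\begin{lemma}\label{l:xi}
For some $\xi$, we have $\sum_{X\in\cX}\ell_X\ex(C_X)+\ell(\{X\in\cX:X\text{ not tidy}\})\le5000\delta$.
\end{lemma}

\begin{proof}
Choose $\xi$ uniformly. By Lemma~\ref{l:moat} and~\eqref{e:tight}, the first term has mean at most $1000\delta$. Let $\nu(\theta)$ count the windows longer than $\theta$, and put $d(\theta)=\nu(\theta)-c(\theta)+1\ge0$. Then $\int_0^\infty d(\theta)\,d\theta=1-\mst(V_1)\le\delta$. At most $2d(\theta)$ of the $\theta$-runs are not whole components, and each run has two ends. The clusters of $\cX$ with $t_X\le\theta\le1.001t_X$ are disjoint, so at most $4d(\theta)$ of them fail to be tidy at $\theta_X=\theta$. Integrating, the second term has mean at most $4000\delta$.
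\end{proof}

We fix this $\xi$. For a set $N$ with $N\cap V_1=X$, a color $i$ is \emph{abnormal} if $|N\cap V_i|\ne|X|$. The set $N$ is \emph{balanced} if no color is abnormal. It has a \emph{deficit} if $|N\cap V_i|<|X|$ for some $i$. Let $\cB$ consist of the clusters in $\cX$ with balanced cores.

\subsection{Rounding a fractional plan}

A plan \emph{opens} $X$ at level $x$ if $\kappa(s,s')\le x$ for some $s\in X$ and $s'\in V_1\setminus X$. A \emph{fractional plan} is a vector $y\ge0$ on polynomially many links that gives every color degree $2$ and every cut of $[k]$ value at least $2$. Then $y'=(1-1/k)y$ lies in the spanning tree polytope.

\begin{lemma}\label{l:round}
Let $y$ be a fractional plan and let $p>0$. For each $X$ in some subfamily of $\cX$, let a level $x_X\in[b_X,t_X]$ and a coverage function $f_X$ be given, with $f_X\le1$ on spanning trees. Suppose that for every spanning tree $T$ with $f_X(T)>0$ we can compute an affine function $h_X$, with nonpositive link coefficients, such that $h_X(y/2)\ge p$ and
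\[h_X(J)\le\one[T+J\text{ opens $X$ at level }x_X]\quad\text{for every join $J$ for $T$.}\]
Then we can compute a tour of weight at most
\[\tfrac32+\tfrac32w(y)-p\sum_Xa_X\bar f_X(y'),\qquad\text{where }a_X=(t_X-x_X)/2.\]
\end{lemma}

\begin{proof}
Apply Fact~\ref{f:pipage} to $p\sum a_Xf_X-w$ and $y'$ to get $T$. Let $J$ be a cheapest join for $T$ under the nonnegative link costs given by $w-\sum_{X:f_X(T)>0}a_Xh_X$. By Fact~\ref{f:join},
\[w(T+J)-\sum_{X\text{ opened}}a_X\ \le\ w(T)+\tfrac12w(y)-p\sum_{X:f_X(T)>0}a_X\ \le\ \tfrac32w(y)-p\sum_Xa_X\bar f_X(y').\]
For $\theta\in[x_X,t_X)$, an opened cluster $X$ is a $\theta$-component under $w$ that is merged with another one under $\kappa\le w$. If this happens to $j$ components, their number drops by at least $j/2$. Hence $\mst_\kappa(V_1)\le1-\sum_{X\text{ opened}}a_X$, and Lemma~\ref{l:tour} finishes the proof.
\end{proof}

Both of our linear programs have variables $z_{ij}\ge0$ for ordered pairs of distinct colors, subject to the directed subtour constraints
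\begin{equation}\label{e:z}
\sum_jz_{ij}=\sum_jz_{ji}=1\quad(i\in[k]),\qquad \sum_{i\in K,\,j\notin K}z_{ij}\ge1\quad(\emptyset\ne K\subsetneq[k]).
\end{equation}
Distributing each $z_{ij}$ over links between $V_i$ and $V_j$ gives a fractional plan.

\subsection{Balanced cores}

A link crosses a balanced core equally often in both directions. If exactly one link of a plan crosses $C_X$, then some token leaves $C_X$ and does not return, so $X$ is opened at level $0$. However, a fractional plan could put all its crossings of $C_X$ into rare links that cross many times. To prevent this, we count only crossings that pass through a gate of capacity one.

Let $\Lambda=700$, $\varepsilon=1/25$ and $R=4\Lambda/\varepsilon+2=70002$. For $X\in\cB$, let $v_1,v_2$ be a farthest pair in $C_X$. From $C_X\cap B(\{v_1,v_2\},\Lambda\ell_X)$, greedily pick vertices at pairwise distances greater than $\varepsilon\ell_X$, until no more can be added or $R$ have been picked. These are the \emph{gates} of $X$. We say that $X$ is \emph{served} if $C_X$ is an arc whose last vertex is within $\varepsilon\ell_X$ of a gate.

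\begin{lemma}\label{l:gates}
The clusters of $\cB$ whose core is an arc but which are not served have total lifetime at most $100/\Lambda$.
\end{lemma}

\begin{proof}
Call these clusters \emph{missed}. Let $X$ be missed, write $\ell=\ell_X$, and let $u,u'$ be the first and last vertex of $C_X$. Let $P_X$ consist of $u,u',v_1,v_2$ and the gates. We claim that the path through $P_X$ in tour order has weight at least $w(u,u')+\Lambda\ell$.

Suppose not, and let $v_1$ precede $v_2$. Since $w(v_1,v_2)\ge w(u,u')$, we get $w(u,v_1)+w(v_2,u')<\Lambda\ell$. So $u'$ was eligible as a gate, and there must be $R$ gates. Assign each gate to a vertex $v_i$ within distance $\Lambda\ell$, and assign $u$ to $v_1$ and $u'$ to $v_2$. On the path from $u$ through the gates to $u'$, some step goes from a vertex assigned to $v_1$ to one assigned to $v_2$. It has length at least $w(u,u')-3\Lambda\ell$. At least $R-2$ other steps join two gates, and they add at least $4\Lambda\ell$. This contradiction proves the claim.

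Define the \emph{scale} of $X$ as $\lfloor\log_{4/3}t_X\rfloor$. Clusters of equal scale have disjoint cores. Restrict attention to the missed clusters whose scale has a fixed residue modulo $50$. Call $X$ \emph{fresh} if $C_X$ meets no $P_Y$ with $Y$ of larger scale. The clusters of smaller scale whose cores meet a given $P_Y$ have total lifetime at most
\[(R+4)\sum_{j\ge1}(4/3)^{1-50j}\cdot4\ell_Y<\ell_Y/2 .\]
So the fresh clusters carry at least half of the lifetime in this residue class.

Now build a closed polygon in tour order by inserting the sets $P_X$ of the fresh clusters, by decreasing scale. When $X$ is processed, the polygon has no vertex in $C_X$. We insert $u,u'$ first and then the rest of $P_X$, so its weight grows by at least $\Lambda\ell_X$. The final weight is at most $w(\pi^*)=1$. Each of the $50$ classes therefore has lifetime at most $2/\Lambda$.
\end{proof}

\begin{lemma}\label{l:bal}
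If $\ell(\cB)\ge0.3$, we can compute a tour of weight at most $3-\delta$.
\end{lemma}

\begin{proof}
\emph{The program.} For each ordered pair $(i,j)$ and each $g\in[R]$, build an acyclic network. Every vertex of $V_i$ has supply $z_{ij}$ and every vertex of $V_j$ has demand $z_{ij}$. Each $X\in\cB$ that has a $g$-th gate gives a node of capacity $z_{ij}$, located at that gate. There are edges from $V_i$ to $V_j$, from $V_i\cap C_X$ to $X$, from $X$ to $V_j\setminus C_X$, and from $X$ to $X'$ whenever $X\subsetneq X'$. The weight of an edge, and the cores it crosses, are determined by the locations of its ends.

The variables are $z$, subject to~\eqref{e:z}, and a flow in each network. Sum the flows over $(i,j)$ and average them over $g$. Let $\omega$ be the resulting weight, $\chi_X$ the flow on edges crossing $C_X$, and $m_X$ the flow through node $X$. We minimize
\[\frac32\omega-\frac{0.225}{R}\sum_{X\in\cB}\ell_X\phi_X,\qquad\text{where }\phi_X=\min\{1,Rm_X\}-\frac{\max\{0,\chi_X-2\}}{0.15}.\]
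Each $\phi_X$ is concave and piecewise linear, so this is a linear program.

\emph{Its value.} Take the solution given by $\pi^*$. For each served $X$, choose a gate $v$, say the $g$-th, within $\varepsilon\ell_X$ of the last vertex $u$ of $C_X$. In the network with index $g$, route the edge of $\pi^*$ leaving $u$ through node $X$. Clusters that use the same edge are nested, and we pass through them in increasing order.

The increase due to $X$, both in weight and in crossings, is at most that of a round trip between $u$ and $v$. If a core $C_Y$ separates $u$ from $v$, then $Y\subsetneq X$. These clusters $Y$ form at most two chains, so their total lifetime is at most $2t_X\le8\ell_X$. Let $\ell^*\le1$ be the total lifetime of the served clusters. Then $\omega\le1+2\varepsilon\ell^*/R$ and
\[\sum_Y\ell_Y\max\{0,\chi_Y-2\}\le5000\delta+16/R<0.0008 .\]
Lemmas~\ref{l:xi} and~\ref{l:gates} give $\ell^*\ge0.3-1/7-5000\delta>0.156$. So the optimum is at most
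\[\frac32-\frac{(0.225-0.12)\cdot0.156-1.5\cdot0.0008}{R}<\frac32-\delta .\]

\emph{Rounding.} Write each flow of an optimal solution as $z_{ij}$ times a convex combination of integral flows, and shortcut these to links. Averaging over $g$ gives a fractional plan $y$ with $w(y)\le\omega$. Let $A_X$ be the set of links that cross $C_X$. An integral flow sends at most one unit through node $X$, and that unit goes from $C_X$ to its complement. Every link in $A_X$ has at least two crossing edges. Hence $m_X\le y(A_X)\le\chi_X/2$.

Apply Lemma~\ref{l:round} to the clusters with $\phi_X>0$. For them, $\phi_X/R\le y(A_X)\le1.075$. Take $x_X=b_X$ and
\[f_X(T)=2\cdot\one[T\cap A_X\ne\emptyset]-|T\cap A_X|,\qquad h_X(J)=1-|J\cap A_X|.\]
We have $f_X(T)>0$ exactly when $|T\cap A_X|=1$, so the hypotheses hold with $p=0.46$. The function $2(1-e^{-x})-x$ is concave, is at least $x-x^2$, and exceeds $0.24$ at $x=1.075$. Thus $\bar f_X(y')\ge0.99\phi_X/R$. Since $a_X=\ell_X/2$ and $0.46\cdot0.99/2>0.225$, the tour weighs at most $3/2$ plus the optimum of the program.
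\end{proof}

\subsection{Unbalanced cores}

Every plan crosses an unbalanced core, but a token may simply go out and come back. We will label the crossing edges so that a token which uses two different labels must pass close to a token from the other side. For this, some cores have to extend just past the middle of a window.

\paragraph{Regions.}
A \emph{midpoint} of $X$ is a vertex $u\notin C_X$ with
\[w(u,X)\le0.51t_X\qquad\text{and}\qquad w(u,X)+w(u,V_1\setminus X)\le\theta_X .\]
Both $w(u,X)$ and $w(u,V_1\setminus X)$ then lie in $[0.49t_X,0.51t_X]$. If $C_X$ has a deficit and $X$ has a midpoint, choose the first one in a fixed order as the \emph{anchor} $u_X$. Two anchored clusters \emph{conflict} if $w(u_X,u_Y)\le0.042\max\{t_X,t_Y\}$. Scan $\cX\setminus\cB$ by nonincreasing lifetime, and keep each cluster that conflicts with none kept before. Let $\cU$ be the family of kept clusters, and let $S$ consist of $V_1$ and their anchors.

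If $\mst(S)\le1-\delta$, then Lemma~\ref{l:tour} with $F_0$ gives a tour of weight at most $3-\delta$. So assume otherwise. For $\xi'\in[0,0.001]$ and anchored $X\in\cU$, put $D_X=B(\{u_X\},(0.02+\xi')t_X)$. The set $\{u_X\}$ is a cluster of $S$ with lifetime greater than $0.042t_X$. By Lemma~\ref{l:moat} for $S$, we can fix $\xi'$ with
\begin{equation}\label{e:disk}
\sum_{X\in\cU\text{ anchored}}\ell_X\ex(D_X)\le1000\delta .
\end{equation}
The \emph{region} $N_X$ of $X\in\cU$ is $C_X\cup D_X$ if $X$ is anchored and this union has a deficit. Otherwise it is $C_X$. In both cases $N_X$ is unbalanced and $N_X\cap V_1=X$.

\paragraph{Labels.}
The \emph{key side} of $N_X$ is $V\setminus N_X$ if $N_X$ has a deficit, and $N_X$ otherwise. A vertex is \emph{exposed} if it lies on the key side and its color is abnormal for $N_X$. A \emph{lens} with foci $v,v'\in V$ is the set $\{u:w(v,u)+w(u,v')\le0.492t_X\}$. By the triangle inequality, its diameter is at most $0.492t_X$.

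The exposed vertices in a lens form a \emph{hub} if they include every abnormal color. A hub is \emph{isolated} if it has exactly one vertex of each abnormal color and is disjoint from all other hubs. Consider a directed edge that crosses $N_X$, and let $u$ be its end on the key side. Its \emph{label} is
\begin{itemize}
\item the hub $Z$, if $u$ lies in an isolated hub $Z$;
\item \textsf{none}, if $u$ lies in no hub;
\item \textsf{in} or \textsf{out}, according to its direction, in the remaining case.
\end{itemize}

\begin{lemma}\label{l:label}
Suppose that exactly two edges of a plan cross $N_X$, and that they have different labels for some choice of their directions. Then the plan opens $X$ at level $0.984t_X$.
\end{lemma}

\begin{proof}
Suppose it does not. A token that crosses only once ends at a home on the other side, which opens $X$ at level $0$. So one token $s$ uses both edges. Let $I$ be the interval of times between its two crossings. The number of tokens in $N_X$ differs from $|X|$ exactly at these times. Thus the abnormal colors are the colors $i_\tau$ with $\tau\in I$. The set $P=\{p_s(\tau):\tau\in I\}$ consists of exposed vertices and contains the key-side ends of both edges. The token $s$ starts off the key side, whereas every other token that visits an exposed vertex starts on it.

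Let a hub $Z$ contain $p_s(\tau)$, and let $\tau,\tau'\in I$ with $|\tau-\tau'|\le1$. The hub has a vertex of color $i_{\tau'}$. If a token $s'\ne s$ occupied such a vertex at time $\tau'$, then $\kappa(s,s')\le0.984t_X$ would open $X$. Hence $p_s(\tau')$ is the only vertex of $Z$ with that color. By induction along $I$, we get $Z=P$, with one vertex per abnormal color. So either no hub meets $P$, or $P$ is an isolated hub. In both cases the two labels agree, a contradiction.
\end{proof}

We next show that $\pi^*$ has this pattern at most regions. Fix an end $s_0$ of a longest window. Call $X\in\cX$ \emph{regular} if
\begin{enumerate}
\item[(R1)] $C_X$ is an arc, $X$ is tidy, and $s_0\notin X$;
\item[(R2)] every window with a vertex within $0.56t_X$ of $X$ has an end in $X$;
\item[(R3)] no border window longer than $\theta_X$ contains a midpoint of $X$.
\end{enumerate}
Under (R1), the homes of $X$ are consecutive on $\pi^*$, and $X$ has exactly two border windows.

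\begin{lemma}\label{l:cert}
Let $X\in\cU$ be regular, and if it is anchored let $D_X$ be an arc. Then $N_X$ is an arc, and the two edges of $\pi^*$ that cross it have different labels.
\end{lemma}

\begin{proof}
We drop the index $X$ from $t,r,\theta$. Some border window $W$ has length at most $\theta$, because $X$ is tidy and its $\theta$-component is larger than $X$. If $X$ is anchored, then by (R1)--(R3) we can choose $W$ to contain $u_X$. Reversing $\pi^*$ if necessary, write $W=(a_0,\dots,a_k)$ with $a_0\in X$. Write the other border window as $(a'_0,\dots,a'_k)$ with $a'_k\in X$. Then $a_i$ and $a'_i$ have the same color.

We show below that $N_X$ is an arc, say from $a'_\beta$ to $a_\gamma$. Its abnormal colors then have the indices $\beta\le i\le\gamma$ if it has no deficit, and $\gamma<i<\beta$ if it has one. For these indices both $a_i$ and $a'_i$ are exposed. The key-side ends of the crossing edges are some $a_i$ and some $a'_j$ with $i,j$ abnormal.

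It suffices to find a lens that contains all $a_i$ with $i$ abnormal. Such a lens defines a hub $Z$. If $Z$ is isolated, it does not contain $a'_j$, so the labels differ. Otherwise the leaving edge is labeled \textsf{out}, and the entering edge is not. Let the \emph{position} of $a_i$ be the length of $W$ from $a_0$ to $a_i$.

\emph{Case 1: $C_X$ has no deficit.} Here $N_X=C_X$. Since $w(a_\gamma,a_k)\ge t-r$, the position of $a_\gamma$ is at most $\theta-t+r\le0.492t$. Use the foci $a_0,a_\gamma$.

\emph{Case 2: $C_X$ has a deficit and $X$ has no midpoint.} Again $N_X=C_X$. As $a_{\gamma+1}$ is not a midpoint, its distance from $X$ exceeds $0.51t$. The rest of $W$ is therefore shorter than $0.491t$. Use the foci $a_{\gamma+1},a_k$.

\emph{Case 3: $X$ is anchored.} The vertices of $W$ outside $C_X$ have position greater than $r$, and $u_X$ has position at most $\theta-0.49t=r+0.02t$. So $D_X$ contains all vertices of $W$ with position in $(r,r+0.02t]$, including the first one outside $C_X$. Being an arc without homes, $D_X$ lies in $W$. Hence $C_X\cup D_X$ is an arc. If it has a deficit, then it equals $N_X$, and the part of $W$ from $a_{\gamma+1}$ on is shorter than $0.49t$. Use the foci $a_{\gamma+1},a_k$. Otherwise $N_X=C_X$, and $D_X$ contains every $a_i$ with $i$ abnormal. Use $u_X$ as both foci.
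\end{proof}

\begin{lemma}\label{l:irr}
The clusters of $\cX$ that are not regular have total lifetime at most $0.0097$.
\end{lemma}

\begin{proof}
The clusters containing $s_0$ have total lifetime $t_{\max}\le\delta$, by Lemma~\ref{l:moat}. With Lemma~\ref{l:xi}, those violating (R1) have total lifetime at most $5001\delta$. Let $\cI$ be the family of the other irregular clusters. We use them to build a light Steiner tree.

Cut $\pi^*$ at $s_0$ into a path $\Pi$ with a copy of $s_0$ at each end. For $X\in\cI$, we choose a \emph{host} window $H_X$, a border window $W_X\ne H_X$, and a directed edge $e_X$ of weight at most $0.56t_X$ that jumps over $W_X$ on $\Pi$.
\begin{itemize}
\item If (R2) fails, let $H_X$ be a violating window. Let $e_X$ be a shortest edge from $X$ to $H_X$, and let $W_X$ be the border window between them on $\Pi$.
\item Otherwise, let $H_X$ violate (R3) with midpoint $u$, and let $W_X$ be the other border window. Let $e_X$ go from $u$ to a nearest home $v\notin X$. Then $v$ is in the $\theta_X$-component of $X$. By tidiness, this component is a run that starts in $X$ and continues through $W_X$. The home $s_0$ can belong to this run only as its far end. So $v$ lies beyond $W_X$ on $\Pi$.
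\end{itemize}

Freeze each window independently with probability $1/2$. Call $X$ \emph{active} if $H_X$ is frozen and $W_X$ is not, which has probability $1/4$. Contract the frozen windows of $\Pi$, replace every other window by one edge of the same length, and add $e_X$ for each active $X$. A minimum spanning tree of this graph, together with the frozen windows, connects $V_1$ in $G$. Without the edges $e_X$ the total weight would be $1$.

Fix a threshold $\theta$. The unfrozen windows longer than $\theta$ split $\Pi$ into segments. Consider the active $X$ with $\max\{b_X,0.56t_X\}\le\theta<t_X$. They are disjoint, and each has $w(e_X)\le\theta<w(W_X)$. The edge $e_X$ starts in a segment whose end facing $W_X$ is a home of $X$, and it leads to a segment further in that direction. At least half of these edges point in the same direction. They start in distinct segments, so they form a forest on the segments, and each lowers the number of components at threshold $\theta$ by one.

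The range of $\theta$ for $X$ has length at least $0.44\ell_X$. Integrating and taking expectations gives
\[\smt(V_1)\le1-\tfrac12\cdot\tfrac14\cdot0.44\,\ell(\cI).\]
By~\eqref{e:tight}, $\ell(\cI)<\eta/0.055<0.0091$.
\end{proof}

\begin{lemma}\label{l:unbal}
If $\ell(\cB)<0.3$, we can compute a tour of weight at most $3-\delta$.
\end{lemma}

\begin{proof}
\emph{The lifetime of $\cU$.} Charge every regular cluster of $\cX\setminus\cB$ to itself if it was kept. Otherwise charge it to a kept cluster of at least its lifetime with which it conflicts. If $X,Y$ conflict and $t_X\le t_Y$, then comparing the distances of their anchors to $V_1$ gives $0.49t_Y\le0.51t_X+0.042t_Y$. So $t_X$ and $t_Y$ differ by a factor below $1.14$.

Since $1.14^2<4/3$, the clusters charged to an anchored $Y$ are disjoint. Each such $X$ has $w(u_Y,X)\le(0.51+0.042\cdot1.14)t_X<0.56t_X$. By (R2), it contains an end of the window through $u_Y$. Thus no cluster is charged more than twice, and~\eqref{e:life} and Lemma~\ref{l:irr} give
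\[\ell(\cU)\ge(0.366-0.0097)/2>0.178 .\]

\emph{The program.} The variables are $z$, subject to~\eqref{e:z}, and a vector $x$ on the directed edges between different colors. We require $x$ on $V_i\times V_j$ to be $z_{ij}$ times a doubly stochastic matrix. For $X\in\cU$, let $\chi_X$ be the $x$-mass of the edges crossing $N_X$, and let $\lambda_X$ be the largest $x$-mass of a single label. We minimize
\[\frac32w(x)-8\cdot10^{-5}\sum_{X\in\cU}\ell_X\phi_X,\qquad\text{where }\phi_X=1-\max\Bigl\{\frac{\chi_X-2}{0.15},\ \frac{\lambda_X-1}{0.43}\Bigr\}.\]
There are polynomially many labels, so this is again a linear program. Every link between an abnormal and a normal color crosses $N_X$, and both kinds of color exist. Hence $\chi_X\ge2$ and $\phi_X\le1$.

\emph{Its value.} Take the solution given by $\pi^*$. If Lemma~\ref{l:cert} applies to $X$, then $\phi_X=1$. By Lemma~\ref{l:irr} and~\eqref{e:disk}, the other clusters of $\cU$ have total lifetime at most $0.01$. For them, $\lambda_X\le\chi_X\le4+\ex(C_X)+\ex(D_X)$, where the last term is omitted if there is no anchor. So $\phi_X\ge1-(2+\ex(C_X)+\ex(D_X))/0.15$. Therefore
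\[\sum_{X\in\cU}\ell_X\phi_X\ge0.178-\frac{0.02+6000\delta}{0.15}>0.04,\]
and the optimum is below $3/2-\delta$.

\emph{Rounding.} Decompose an optimal $x$ into a fractional plan $y$. Each link keeps its direction, so its crossing edges have labels. Consider $X$ with $\phi_X>0$, so that $\chi_X\le2.15$ and $\lambda_X\le1.43$. Split the labels into two groups of mass at most $1.434$ each. To do so, take as one group a label of mass at least $\chi_X/3$ if there is one, and otherwise collect labels until their mass reaches $\chi_X/3$.

For a set of links, let $n_1$ and $n_2$ count its crossing edges in the two groups. Define
\[f_X=\one[n_1\ge1]+\one[n_2\ge1]+1-n_1-n_2 .\]
Every spanning tree $T$ has $n_1+n_2\ge1$. So $f_X(T)\le1$, and $f_X(T)>0$ only if $(n_1,n_2)$ is $(1,0)$, $(0,1)$ or $(1,1)$. Let $A_j$ be the set of links with a crossing edge in group $j$. Then $y(A_j)\le1.434$, and the cut of the abnormal colors gives $y(A_1)+y(A_2)\ge2$. By convexity, and since $e^{-0.566}+e^{-1.434}<0.8062$ and $k>1/\delta$,
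\[\bar f_X(y')\ge3-0.807-2.15=0.043 .\]

A plan is a union of closed walks, so it has an even number of crossing edges. If $T$ has counts $(1,1)$, take $h_X=1-(n_1+n_2)/2$. If the only crossing edge of $T$ is in group $j$, take $h_X=3/2-n_j-(n_1+n_2)/2$. In both cases, every join $J$ has $h_X(J)\le1$, and $h_X(J)>0$ only if $T+J$ has exactly one crossing edge from each group. Lemma~\ref{l:label} then applies. Moreover, $h_X(y/2)\ge1.5-0.717-0.5375>0.24$ in both cases.

Apply Lemma~\ref{l:round} to the clusters with $\phi_X>0$, with $p=0.24$ and $x_X=0.984t_X$. Since
\[p\,a_X\bar f_X(y')\ge0.24\cdot0.008\,t_X\cdot0.043\ge8\cdot10^{-5}\ell_X\phi_X,\]
the tour weighs at most $3/2$ plus the optimum of the program.
\end{proof}

\subsection{The complete algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cores and anchors change at only polynomially many values of $\xi$. The same holds for the sets $D_X$ and $\xi'$. So we can list all outcomes of the two parameters without knowing $\pi^*$. The algorithm returns the lightest of the following tours.
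\begin{enumerate}
\item The tours of Lemma~\ref{l:tour} for $F_0$, with a minimum spanning tree of $V_1$ and with the Steiner tree of Fact~\ref{f:steiner}.
\item For each outcome of $\xi$, the tour for $F_0$ with a minimum spanning tree of $S$.
\item For each outcome of $(\xi,\xi')$, the tours obtained by solving and rounding the programs of Lemmas~\ref{l:bal} and~\ref{l:unbal}.
\end{enumerate}
The constraints~\eqref{e:z} can be separated by minimum cut computations, so all steps take deterministic polynomial time. If~\eqref{e:tight} fails, step~1 gives weight at most $3-\delta$. Otherwise consider the value $\xi$ of Lemma~\ref{l:xi}. If $\mst(S)\le1-\delta$, step~2 gives this bound. If not, some $\xi'$ satisfies~\eqref{e:disk}, and Lemma~\ref{l:bal} or Lemma~\ref{l:unbal} applies in step~3.
\end{proof}

\paragraph{Remark.}
We have not optimized the constants. The exponent of the running time is very large because of Fact~\ref{f:steiner}. The proof uses the tree-plus-join structure of both tours, so it does not give a bound of the form $2\alpha-\delta$ for an arbitrary $\alpha$-approximation of TSP.

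\section{APX-hardness for Euclidean PCTSP in $\mathbb{R}^1$}\label{sec:line}

We reduce from TSP on binary strings under the Hamming distance, which Trevisan~\cite{tre} proved APX-hard. Each string becomes a color, and each coordinate becomes a unit interval.

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Let $q_1,\dots,q_k\in\{0,1\}^m$ be the strings, with constant coordinates removed. For $j=1,\dots,m-1$ in turn, pick a string with $q_i(j)=1$. If $q_i(j+1)=1$, complement coordinate $j+1$ in all strings. This preserves all distances. Afterwards, for every $j<m$ some string has $q_i(j)=1$ and $q_i(j+1)=0$.

Let $V_i$ consist of the $m$ points $j+q_i(j)$, for $j\in[m]$. They are nondecreasing in $j$. On a line the sorted matching is optimal, so the cheapest link between $V_i$ and $V_{i'}$ weighs exactly the Hamming distance of $q_i$ and $q_{i'}$. Hence every $\sigma$-tour weighs at least the Hamming length of the order $\sigma$.

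Conversely, take the sorted links along $\sigma$ as a plan. For each $j<m$, the tokens $j$ and $j+1$ are both at the point $j+1$ at some time. So the construction of Lemma~\ref{l:tour} connects all tokens by doubled edges of weight zero, and it needs no join. The shortest $\sigma$-tour thus weighs exactly the Hamming length of $\sigma$, and the reduction preserves approximation ratios.

As in~\cite{ssx}, points may coincide. An arbitrarily small perturbation makes them distinct and changes all tour weights arbitrarily little.
\end{proof}

\section{Conclusion}

We showed that ordering the colors and connecting the resulting cycles can share a constant fraction of their cost. This gives the ratio $3-10^{-7}$ for metric PCTSP. We also obtained the ratio $5/2-1/k$ for a prescribed order, and showed that the problem stays APX-hard on a line when the number of colors is unbounded. Can the ratio $2$, which is known for two colors, be achieved for every $k$?

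\end{document}
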